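\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\trace}{trace}
\newcommand{\E}{\mathbb E}
\newcommand{\Pa}{{\mathbb P}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\M}{{\mathbb M}}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Hcal}{{\mathcal H}}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Zcal}{\mathcal Z}
\newcommand{\gs}{{\gamma_\star}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}
\title{Minimax Rates and Minimal Nystr\"om Size\\ for Kernel Density Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
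\maketitle

\begin{abstract}
We determine the minimax rates for learning a Radon--Nikodym derivative in the agnostic framework of kernel density machines (KDM). The known Nystr\"om guarantee is $n^{-s/(s+1)}$ for smoothness $s\in[1,2]$. We prove upper and lower bounds that match up to constants for every $s>0$, all capacity and embedding exponents, and every moment order $q\ge2$ of the density. For a square-integrable density and capacity exponent $\gamma$, the rate is $n^{-2s/(2s+1+\gamma)}$ if $s\ge1/2$ and $n^{-s/(1+s\gamma)}$ if $s\le1/2$. For $\gamma<1$ it is faster than the known guarantee, yet slower than the classical regression rate. The second rate is minimax for all $s<1$ when the projection error vanishes. The Nystr\"om estimator attains these rates, with iteration if $s>2$. We also find the exact order of the number of Nystr\"om points required, and give a data-driven regularization rule.
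\end{abstract}

\section{Introduction}\label{sec:intro}

Learning the density $g_\star=d\Q/d\Pa$ from samples of $\Pa$ and $\Q$ underlies importance weighting, two-sample testing, and the estimation of conditional distributions. The kernel density machines (KDM) of \citet{DFS} fit $g_\star$ by a prior function plus an element of a reproducing kernel Hilbert space (RKHS). The framework is agnostic: $g_\star$ is only square integrable, and the target is its best approximation by the model. Their main result, Theorem~4.2, concerns targets of smoothness $s=1+2\nu\in[1,2]$. It bounds the excess error of a Nystr\"om estimator with $O(n^{1/(s+1)}\log n)$ points by $O(n^{-s/(s+1)})$.

That bound does not use the decay of the kernel eigenvalues, and its optimality is inferred from regression. If the effective dimension grows like $\lambda^{-\gamma}$, regression would suggest the rate $n^{-s/(s+\gamma)}$ \citep{CDV,RCR}. We show that in general no estimator achieves this rate for densities. The sampling noise grows with the density, and the density can be large exactly where the kernel has high leverage. The correct rate is $n^{-s/(s+\gs)}$ for an explicit $\gs\in[\gamma,1]$, which is less than one whenever $\gamma$ is.

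\paragraph{Related work.}
Without prior and compression, KDM is the least-squares estimator of \citet{KSS}. \citet{NZP} treat densities in the RKHS under general source conditions, measuring capacity by the maximal leverage. \citet{ZKP} and \citet{Gruber} assume that the risk minimizer lies in the RKHS and prove rates of regression type, with a Lepskii rule and with iterated regularization, respectively. We therefore do not regard the upper rate $n^{-s/(s+\gamma)}$ for a density in the RKHS as new. \citet{MS} analyze Nystr\"om subsampling for bounded densities inside and outside the RKHS. \citet{LFSG} allow unbounded densities and obtain capacity-independent rates under a source condition on a bounded transform of the density; see also \citet{LG} for target shift. \citet{HM} obtain minimax rates over H\"older classes. To our knowledge, neither the exponent $\gs$ nor the separation from regression appears in this literature.

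Several of our tools come from regression. The embedding condition is that of \citet{FS}. Lemma~\ref{lem:weight} contains a weak-type form of the $L^q$-embedding used by \citet{ZLL}. Our handling of the Nystr\"om projection builds on \citet{RCR}, \citet{LC}, and \citet{DFS}. The logarithm in the number of points is removed with the sparsification theorem of \citet{CNW}, which extends \citet{BSS}.

\paragraph{Contributions.}
(i) We prove the rate $n^{-s/(s+\gs)}$ for Nystr\"om KDM for all $s>0$, with logarithmic instead of polynomial dependence on the confidence level.
(ii) We prove matching lower bounds for all estimators.
(iii) We determine the necessary and sufficient number of Nystr\"om points up to constants.
(iv) We give a validation rule that attains the rate without knowledge of the exponents whenever $s+\gs>1$.

\paragraph{Organization.}
Section~\ref{sec:frame} defines the problem classes. Section~\ref{sec:rates} states the upper and lower bounds. Section~\ref{sec:tuning} treats the choice of the Nystr\"om points and of the regularization. Section~\ref{sec:app} gives an application, and Section~\ref{sec:concl} closes with an open case. The proofs are in the appendix.

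\section{Kernel density machines: Framework and problem classes}\label{sec:frame}

Let $\Q\ll\Pa$ be probability measures on a countably generated space $\Zcal$, with $g_\star\in L^2_\Pa$. Let $\Hcal$ be a separable RKHS with measurable kernel $k$, scaled so that $k(z,z)\le1$, and let $p$ be a bounded measurable prior. We write $k_z=k(\cdot,z)$, $\|\cdot\|_\Pa$ for the norm of $L^2_\Pa$, and $J:\Hcal\to L^2_\Pa$ for the canonical embedding. Set $C=J^*J$ and $\Lambda=JJ^*$. The positive eigenvalues of $\Lambda$ are $\mu_i\le1$, with orthonormal eigenfunctions $e_i$.

The error of $h\in\Hcal$ is $\Ecal(h)=\|g_\star-p-Jh\|_\Pa^2$. Let $f_0$ be the orthogonal projection of $g_\star-p$ onto $\overline{\Ima J}$, and $g_0=p+f_0$. Like \citet{DFS}, we bound the excess error
\[
\Delta(h)\coloneqq\Ecal(h)-\inf_\Hcal\Ecal=\|Jh-f_0\|_\Pa^2 .
\]

Fix $s>0$, $0<\gamma\le\alpha\le1$, $q\in[2,\infty]$, and $M\ge\max\{1,\|p\|_\infty\}$. The \emph{agnostic class} $\Pcal$ consists of all pairs $(\Pa,\Q)$ such that
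\begin{align}
&f_0=\Lambda^{s/2}u\quad\text{for some $u$ with }\|u\|_\Pa\le M,\label{src}\\
&\Ncal(x)\coloneqq\textstyle\sum_i\mu_i/(\mu_i+x)\le Mx^{-\gamma}\quad\text{for }x\in(0,1],\label{cap}\\
&\textstyle\sum_i\mu_i^\alpha e_i^2\le M\quad\Pa\text{-a.s.},\label{emb}\\
&\|g_\star\|_{L^q_\Pa}\le M.\label{mom}
\end{align}
The subclass $\Pcal_0$ consists of the pairs without projection error, $g_0=g_\star$. This equality holds for every universal kernel.

Conditions \eqref{cap} and \eqref{emb} always hold with $\gamma=\alpha=1$, and $q=2$ is the basic assumption of KDM. If $s\ge1$, then $f_0=Jh_0$ with $h_0=C^\nu u'$, where $\nu=(s-1)/2$ and $\|u'\|_\Hcal\le M$. The setting of \citet[Theorem~4.2]{DFS} is thus $\Pcal$ with $s\in[1,2]$, $\gamma=\alpha=1$, and $q=2$. For $s<1$ the target may lie outside $\Hcal$ and be unbounded.

Our rates are governed by
\begin{equation}\label{gstar}
\gs\coloneqq\gamma+\vartheta(\alpha-\gamma),\qquad
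\vartheta\coloneqq\begin{cases}\max\{1/q,\,(1-s/\alpha)_+\}&\text{for }\Pcal,\\ \min\{2/q,\,(1-s/\alpha)_+\}&\text{for }\Pcal_0.\end{cases}
\end{equation}
Note that $0\le\vartheta<1$.

\medskip
\noindent\textbf{Standing Assumption.}
\emph{One of the two classes is fixed, and}
\begin{equation}\label{stand}
s+\gs>\alpha.
\end{equation}
For $\Pcal$ this is no restriction: it is clear if $s\ge\alpha$, and otherwise $s+\gs\ge\alpha+s\gamma/\alpha$. For $\Pcal_0$ it is equivalent to $s>(1-2/q)(\alpha-\gamma)$, which is no restriction if $q=2$.

\section{Nystr\"om estimator and minimax error rates}\label{sec:rates}

We observe independent i.i.d.\ samples $z_{\Pa,1},\dots,z_{\Pa,n}$ and $z_{\Q,1},\dots,z_{\Q,n}$, and set
\[
\hat C=\frac1n\sum_{i=1}^nk_{z_{\Pa,i}}\otimes k_{z_{\Pa,i}},\qquad
\hat b=\frac1n\sum_{i=1}^n\big(k_{z_{\Q,i}}-p(z_{\Pa,i})k_{z_{\Pa,i}}\big).
\]
For a set $\Pi$ of $m$ points, let $P_\Pi$ be the orthogonal projection onto the span $\Hcal_\Pi$ of $\{k_z:z\in\Pi\}$. Given $\lambda>0$ and an integer $t\ge1$, define
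\begin{equation}\label{est}
h^{(0)}=0,\qquad h^{(j)}=(P_\Pi\hat CP_\Pi+\lambda)^{-1}\big(P_\Pi\hat b+\lambda h^{(j-1)}\big),\qquad\hat h_{\lambda,\Pi}\coloneqq h^{(t)}.
\end{equation}
For $t=1$ this is the estimator of \citet{DFS}, which costs $O(m^2n)$ operations. Each further step reuses the same matrix factorization and costs $O(m^2)$.

We measure the computational error by $\Ccal_\Pi\coloneqq\|J(I-P_\Pi)\|^2$. The condition imposed on $\Pi$ by \citet{DFS} is equivalent to $\Ccal_\Pi\le2\lambda$. Put
\[
\lambda_n=n^{-1/(s+\gs)},\qquad\rho_n=\lambda_n^{\max\{1,s/2\}},\qquad\tilde\rho_n=\lambda_n^{\max\{1,s-1\}}.
\]
Then $\tilde\rho_n\le\rho_n\le\lambda_n$, and the three coincide for $s\le2$.

\begin{theorem}\label{thm:upper}
Let $t\ge s/2$. There is a constant $c$, depending only on $(s,\gamma,\alpha,q,M,t)$, with the following property. Let $(\Pa,\Q)$ belong to the class, let $\eta\in(0,1)$, and assume
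\begin{equation}\label{ncond}
n\tilde\rho_n^{\,\alpha}\ge c\log(8n/\eta).
\end{equation}
Then, with probability at least $1-\eta$, simultaneously for all $\Pi$,
\begin{align}
\Delta(\hat h_{\lambda_n,\Pi})&\le c\log(8/\eta)\,n^{-s/(s+\gs)}&&\text{if }\Ccal_\Pi\le2\rho_n,\label{upL}\\
\|\hat h_{\lambda_n,\Pi}-h_0\|_\Hcal^2&\le c\log(8/\eta)\,n^{-(s-1)/(s+\gs)}&&\text{if $s\ge1$ and }\Ccal_\Pi\le2\tilde\rho_n.\label{upH}
\end{align}
\end{theorem}

Appendix~\ref{app:upper} gives the proof. By \eqref{stand}, the left side of \eqref{ncond} is a positive power of $n$. For $\gamma=\alpha=1$ and $s\in[1,2]$ we recover both rates of \citet{DFS}, with $\log(8/\eta)$ in place of a factor of order $\eta^{-1}\log(12/\eta)$. For every $\gamma<1$ the excess error of the same estimator decays polynomially faster. The next theorem shows that no further gain is possible.

\begin{theorem}\label{thm:lower}
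Let $p=1$. There are a kernel on a countable space and constants $M_0,c_0>0$, depending only on $(s,\gamma,\alpha,q)$ and the choice of class, such that the following holds for $M\ge M_0$ and all large $n$.
\begin{enumerate}
\item For every estimator $\hat g$ there is a pair in the class under which, with probability at least $1/4$,
\[\|\hat g-g_0\|_\Pa^2\ge c_0\,n^{-s/(s+\gs)}.\]
\item If $s\ge1$, then for every $\Hcal$-valued estimator $\hat h$ there is a pair in the class under which $\|\hat h-h_0\|_\Hcal^2\ge c_0\,n^{-(s-1)/(s+\gs)}$ with probability at least $1/4$.
\item For $\Pcal_0$ with $s<\alpha=1$ and $q=2$, statement \textup{(i)} also holds for the Gaussian kernel $\exp(-\|z-z'\|^2/2)$ on $\Zcal=\ell^2$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:lower} gives the proof. Taking $\hat g=p+J\hat h$ in (i) bounds $\Delta(\hat h)$ from below. Table~\ref{tab} shows the rates when nothing is added to the KDM framework except \eqref{src} and \eqref{cap}.

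\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
&$0<s\le1/2$&$1/2\le s<1$&$s\ge1$\\
\midrule
\citet{DFS}&--&--&$n^{-s/(s+1)}$, $s\le2$\\
Minimax rate on $\Pcal$&$n^{-s/(1+s\gamma)}$&$n^{-2s/(2s+1+\gamma)}$&$n^{-2s/(2s+1+\gamma)}$\\
Minimax rate on $\Pcal_0$&$n^{-s/(1+s\gamma)}$&$n^{-s/(1+s\gamma)}$&$n^{-s/(s+\gamma)}$\\
\bottomrule
\end{tabular}
\caption{\label{tab}Rates of the excess error for $q=2$ and $\alpha=1$.}
\end{table}

\begin{remark}
In regression, the rate $n^{-s/(s+\gamma)}$ is attained for $s>\alpha-\gamma$ even if the target is unbounded \citep{ZLL}. Hence for $1-\gamma<s<1$, $\alpha=1$, and $q=2$, density learning is strictly harder than regression even without projection error. The two terms in the first line of \eqref{gstar} have different origins. The term $1/q$ comes from the $\Q$-sample, and its lower bound holds with $\Pa$ known. The term $1-s/\alpha$ comes from the $\Pa$-sample, and its lower bound holds with $\Q$ known.
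\end{remark}

\section{Number of Nystr\"om points and data-driven regularization}\label{sec:tuning}

We next ask how small $\Pi$ can be. Part (i) below is the known bound for uniform subsampling \citep[Lemma~6]{RCR}, which we use as the first stage of (ii).

\begin{theorem}\label{thm:size}
Let $\rho\in(0,1]$, $\eta\in(0,1)$, and $18M\rho^{-\alpha}\log(16M\rho^{-\alpha}/\eta)\le m_0\le n$. Let $\Pi_0$ consist of $m_0$ points drawn uniformly without replacement from the $\Pa$-sample.
\begin{enumerate}
\item For every pair in the class, $\Ccal_{\Pi_0}\le\rho$ with probability at least $1-\eta$.
\item A deterministic polynomial-time algorithm extracts $\Pi\subseteq\Pi_0$ such that, for every pair in the class, $|\Pi|\le c_1M\rho^{-\gamma}$ and $\Ccal_\Pi\le2\rho$ with probability at least $1-2\eta$. Here $c_1$ is an absolute constant.
\item Let $p=1$ and $M\ge2^{\max\{1,s/2\}}$. There are a kernel on a countable space and $c_0>0$ with the following property. For every $m\ge1$, some pair in $\Pcal_0$ satisfies
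\[\Delta(h)\ge c_0\,m^{-\min\{s,2\}/\gamma}\quad\text{for all $\Pi\subseteq\Zcal$ with $|\Pi|\le m$ and all $h\in\Hcal_\Pi$}.\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:size} gives the proof. By (ii) with $\rho=\rho_n$ and by (iii), the number of points needed for the minimax excess error has exact order
\[
\rho_n^{-\gamma}=n^{\gamma\max\{1,s/2\}/(s+\gs)}.
\]
In particular, using points from the $\Q$-sample cannot reduce this order. For example, let $s=1$, $\gamma=1/2$, $\alpha=1$, and $q=2$. The earlier guarantee is $n^{-1/2}$ with $O(n^{1/2}\log n)$ points. On $\Pcal$ we obtain $n^{-4/7}$ with $O(n^{2/7})$ points, and both orders are optimal.

The value $\lambda_n$ depends on unknown exponents. Validation losses can have large variance here, so we decrease $\lambda$ only when the gain is significant, in the spirit of Lepskii's method. Take independent validation samples $z'_{\Pa,i},z'_{\Q,i}$, $i\le n$. For $h,h'\in\Hcal$ let
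\begin{align*}
X_i&=(p+h)^2(z'_{\Pa,i})-(p+h')^2(z'_{\Pa,i})-2(h-h')(z'_{\Q,i}),\\
U&=\|h-h'\|_\Hcal\big(2+2\|p\|_\infty+\|h+h'\|_\Hcal\big).
\end{align*}
Then $\E X_i=\Delta(h)-\Delta(h')$ and $|X_i|\le U$. With bars denoting sample means, say that $h'$ \emph{beats} $h$ if
\[
\bar X>\omega\coloneqq\big(2\overline{X^2}\log(n)/n\big)^{1/2}+6U\log(n)/n.
\]
Start with the incumbent $\hat h_{1,\Pi}$. For $j=1,\dots,\lceil\log_2n\rceil$, replace the incumbent by $\hat h_{2^{-j},\Pi}$ if the latter beats it. Call the final incumbent $\hat h_\Pi$.

\begin{theorem}\label{thm:adapt}
Let $t\ge s/2$ and $s+\gs>1$, and let $\Pi$ be chosen without using the validation samples. For $\eta\in(0,1)$ and all large $n$, uniformly over the class, it holds with probability at least $1-2\eta$ that
\[
\Delta(\hat h_\Pi)\le c\log(8/\eta)\,n^{-s/(s+\gs)}\quad\text{if }\Ccal_\Pi\le2\rho_n,
\]
where $c$ depends only on $(s,\gamma,\alpha,q,M,t)$.
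\end{theorem}

Appendix~\ref{app:adapt} gives the proof. The condition $s+\gs>1$ is automatic if $\alpha=1$ or $s\ge1$, so it covers every entry of Table~\ref{tab}. The rule selects $\lambda$ only; $t$ and $\Pi$ must be large enough, but need not be tuned.

\section{Application: Conditional distribution estimation}\label{sec:app}

Let $\Pa=\Pa_X\otimes\Pa_Y$ and $\Q=\Pa_{(X,Y)}$. As observed by \citet[Section~5.2]{DFS},
\[
\Ecal(h)=\int\sup_{\|f\|_{L^2_{\Pa_Y}}\le1}\Big|\E[f(Y)\mid X=x]-\int f(y)\,(p+h)(x,y)\,\Pa_Y(dy)\Big|^2\,\Pa_X(dx).
\]
For a universal kernel, $\Ecal=\Delta$. Under \eqref{src} and \eqref{cap}, Theorem~\ref{thm:upper} bounds this error by $O(n^{-s/(s+\gamma)})$ for $s\ge1$ and by $O(n^{-s/(1+s\gamma)})$ for $s<1$. The second case admits unbounded densities, which the assumption $s\ge1$ excludes for universal kernels. We claim no lower bound under this product structure.

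\section{Conclusion}\label{sec:concl}

Nystr\"om KDM is minimax optimal on the agnostic class for all exponents, and its rate is set by $\gs$ rather than by $\gamma$. The same holds without projection error, except for one range that we leave open: $\Pcal_0$ with $q>2$ and $s\le(1-2/q)(\alpha-\gamma)$. There, Theorem~\ref{thm:upper} applies with a smaller $q$, but we do not claim that the resulting rate is sharp.

\appendix
\section{Proofs}

We write $A_x=A+x$ for an operator $A$, and $P=P_\Pi$, $P^\perp=I-P$. Constants $c$ may change from line to line and depend only on $(s,\gamma,\alpha,q,M,t)$.

\subsection{Auxiliary results}

We use four published results.
\begin{itemize}
\item[(F1)] \citet[Lemma~2]{SZ}. Let $\xi_1,\dots,\xi_n$ be i.i.d.\ in a separable Hilbert space with $\|\xi_i\|\le B$ a.s. With probability at least $1-2e^{-x}$,
$\|\bar\xi-\E\xi_1\|\le2Bx/n+(2x\,\E\|\xi_1\|^2/n)^{1/2}$.
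\item[(F2)] \citet[Theorem~7.7.1]{Tropp}, carried to Hilbert spaces by finite-dimensional compression as in \citet[Section~3.2]{Minsker}. Let $Y_i$ be independent centered self-adjoint Hilbert--Schmidt operators with $\|Y_i\|\le B$ and $\sum_i\E Y_i^2\preceq V$. For $x\ge\|V\|^{1/2}+B/3$,
\[
\Pr\Big[\big\|\textstyle\sum_iY_i\big\|>x\Big]\le\displaystyle\frac{8\trace V}{\|V\|}\exp\Big(-\frac{x^2/2}{\|V\|+Bx/3}\Big).
\]
\item[(F3)] \citet[Theorem~1]{AMS}. Let $X_1,\dots,X_n$ be i.i.d.\ in an interval of length $B$. With probability at least $1-3e^{-x}$,
$|\bar X-\E X_1|\le(2(\overline{X^2}-\bar X^2)x/n)^{1/2}+3Bx/n$.
\item[(F4)] \citet[Section~4]{CNW}, with the accuracy fixed. Let finitely many vectors satisfy $\sum_iv_i\otimes v_i\preceq I$ and $\sum_i\|v_i\|^2\le r$, where $r\ge1$. A deterministic polynomial-time algorithm finds weights $a_i\ge0$, of which $O(r)$ are nonzero, with $\|\sum_i(a_i-1)v_i\otimes v_i\|\le1/3$.
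\end{itemize}

We also need two elementary inequalities. For i.i.d.\ $Y_i\in[0,B]$ we have $\E e^{Y_1/B}\le e^{2\E Y_1/B}$, so Markov's inequality gives
\begin{equation}\label{chern}
\bar Y\le2\E Y_1+Bx/n\quad\text{with probability at least }1-e^{-x}.
\end{equation}
For operators $0\preceq A,A'\preceq I$ and $x>0$,
\begin{equation}\label{power}
\|A^x-A'^x\|\le c_x\|A-A'\|^{\min\{x,1\}}.
\end{equation}
For $x\le1$, the L\"owner--Heinz inequality gives $A^x\preceq(A'+\epsilon)^x\preceq A'^x+\epsilon^x$ with $\epsilon=\|A-A'\|$, and symmetrically. For $x>1$, expand $A^x=\sum_j\binom xj(A-I)^j$ and use $\sum_jj|\binom xj|<\infty$.

For $x\in(0,1]$ define the leverage $\ell_x(z)=\|C_x^{-1/2}k_z\|_\Hcal^2$. Since $\Hcal$ is separable, $k_z\perp\ker C$ for $\Pa$-a.e.\ $z$. Hence $\ell_x=\sum_i\frac{\mu_i}{\mu_i+x}e_i^2$ a.s. As $\frac\mu{\mu+x}\le(\mu/x)^\alpha$, we obtain
\begin{equation}\label{lev}
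\ell_x\le Mx^{-\alpha}\quad\text{$\Pa$- and $\Q$-a.s.},\qquad\int\ell_x\,d\Pa=\Ncal(x)\le Mx^{-\gamma}.
\end{equation}
Let $f_x=\sum_{\mu_i>x}\mu_i^{s/2}\langle u,e_i\rangle_\Pa e_i$. By \eqref{src}, \eqref{emb}, and the Cauchy--Schwarz inequality,
\begin{equation}\label{cut}
\|f_0-f_x\|_\Pa^2\le M^2x^s,\qquad f_x^2\le M^3x^{-(\alpha-s)_+}\quad\text{a.s.}
\end{equation}
The exponent $\vartheta$ enters through the following lemma.

\begin{lemma}\label{lem:weight}
Let $0\le v\le B$ a.s.\ and $\int v\,d\Pa\le\epsilon B$, where $\epsilon\in(0,1]$. Then
\[\int(g_\star+g_0^2)\,v\,d\Pa\le cB\epsilon^{1-\vartheta}.\]
\end{lemma}
\begin{proof}
We may assume $B=1$. Apply \eqref{cut} at the level $x=\epsilon^{1/\alpha}$:
\[
\int f_0^2v\,d\Pa\le2\int f_x^2v\,d\Pa+2\|f_0-f_x\|_\Pa^2\le2M^3\epsilon^{1-(1-s/\alpha)_+}+2M^2\epsilon^{s/\alpha}.
\]
Since $|p|\le M$, it follows that $\int g_0^2v\,d\Pa\le c\epsilon^{1-(1-s/\alpha)_+}$. H\"older's inequality gives $\int g_\star v\,d\Pa\le M\epsilon^{1-1/q}$. This proves the claim for $\Pcal$. On $\Pcal_0$, H\"older's inequality also gives $\int g_0^2v\,d\Pa\le M^2\epsilon^{1-2/q}$. Take the smaller of the two bounds for $g_0^2$, and use $g_\star\le1+g_0^2$.
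\end{proof}

\begin{lemma}\label{lem:cov}
Let $\rho\in(0,1]$, $\eta\in(0,1)$, $B=M\rho^{-\alpha}$, and $n\ge18B\log(16B/\eta)$. With probability at least $1-\eta$,
\begin{equation}\label{sand}
\tfrac12C_x\preceq\hat C_x\preceq\tfrac32C_x\quad\text{for all }x\ge\rho.
\end{equation}
\end{lemma}
\begin{proof}
Let $\xi_i=C_\rho^{-1/2}k_{z_{\Pa,i}}$ and $Y_i=\xi_i\otimes\xi_i-C_\rho^{-1}C$. By \eqref{lev}, $\|Y_i\|\le B$ and $\sum_i\E Y_i^2\preceq V\coloneqq nB(C_\rho^{-1}C+v\otimes v)$ for any unit vector $v$. We have $nB\le\|V\|\le2nB$ and $\trace V/\|V\|\le\Ncal(\rho)+1\le2B$. Since $n\ge18B$, (F2) applies at $n/2$ and gives
\[\Pr\big[\|C_\rho^{-1/2}(\hat C-C)C_\rho^{-1/2}\|>1/2\big]\le16Be^{-n/(18B)}\le\eta.\]
This is \eqref{sand} for $x=\rho$, which implies it for larger $x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For later use we fix any $\lambda\in[\lambda_n,1]$. Put $\rho=\lambda^{\max\{1,s/2\}}$ and $\tau=\log(8/\eta)$. Then $1/n\le\lambda^{s+\gs}$, and $\tau\le n\lambda^\alpha$ by \eqref{ncond}. We show that $\hat h=\hat h_{\lambda,\Pi}$ satisfies $\Delta(\hat h)\le c\tau\lambda^s$ whenever $\Ccal_\Pi\le2\rho$.

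If $s\ge1$, let $\bar h=h_0$. If $s<1$, let $\bar h$ be the element of minimal norm with $J\bar h=f_\lambda$. In both cases, by \eqref{src} and \eqref{cut},
\begin{equation}\label{hbar}
\|J\bar h-f_0\|_\Pa\le M\lambda^{s/2},\quad\|\bar h\|_\Hcal\le M\lambda^{-(1-s)_+/2},\quad(p+\bar h)^2\le c\lambda^{-(\alpha-s)_+}\ \text{a.s.}
\end{equation}

\emph{Step 1: the sampling event.}
Lemma~\ref{lem:weight} with $v=\ell_\lambda$, $B=M\lambda^{-\alpha}$, and $\epsilon=\lambda^{\alpha-\gamma}$ gives $\int(g_\star+g_0^2)\ell_\lambda\,d\Pa\le c\lambda^{-\gs}$. Together with \eqref{hbar} and \eqref{stand}, this yields
\[
\int\ell_\lambda\,d\Q+\int(p+\bar h)^2\ell_\lambda\,d\Pa\le c\lambda^{-\gs}+2M\lambda^{-\alpha}\|J\bar h-f_0\|_\Pa^2\le c\lambda^{-\gs}.
\]
These integrals are the second moments of $C_\lambda^{-1/2}k_z$ under $\Q$ and of $(p+\bar h)(z)C_\lambda^{-1/2}k_z$ under $\Pa$. The squared norms of both vectors are a.s.\ at most $c\lambda^{-\alpha-(\alpha-s)_+}\le c\lambda^{-\alpha-\gs}$. The difference of their sample means is $C_\lambda^{-1/2}(\hat b-\hat C\bar h)$. Since $J^*(g_\star-g_0)=0$, its expectation is $C_\lambda^{-1/2}J^*(f_0-J\bar h)$, which has norm at most $M\lambda^{s/2}$. Two applications of (F1) give, with probability at least $1-\eta/2$,
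\begin{equation}\label{noise}
\|C_\lambda^{-1/2}(\hat b-\hat C\bar h)\|_\Hcal^2\le c\Big(\lambda^s+\frac{\tau\lambda^{-\gs}}n+\frac{\tau^2\lambda^{-\alpha-\gs}}{n^2}\Big)\le c\tau\lambda^s.
\end{equation}
By (F1) in the Hilbert--Schmidt norm, with probability at least $1-\eta/4$,
\begin{equation}\label{hs}
\|\hat C-C\|\le c(\tau/n)^{1/2}\le c\tau^{1/2}\lambda^{s/2}.
\end{equation}
By \eqref{ncond} and Lemma~\ref{lem:cov}, \eqref{sand} holds for all $x\ge\tilde\rho_n$ with probability at least $1-\eta/4$. We work on the intersection of these events, which does not depend on $\Pi$.

\emph{Step 2: the compression error.}
We have $P^\perp CP^\perp\preceq2\rho$, and hence $P^\perp\hat CP^\perp\preceq4\rho$ by \eqref{sand}. Let $s\ge1$ and let $v\perp\Hcal_\Pi$ be a unit vector. Then $\langle C^{2\nu}v,v\rangle\le\langle Cv,v\rangle^{\min\{2\nu,1\}}$, by Jensen's inequality and $\|C\|\le1$. Therefore
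\begin{equation}\label{perpH}
\|P^\perp h_0\|_\Hcal\le M\|C^\nu P^\perp\|\le M\Ccal_\Pi^{\min\{\nu,1/2\}}.
\end{equation}
Using \eqref{perpH} for $s\ge1$ and \eqref{hbar} for $s<1$, we find $\rho^{1/2}\|P^\perp\bar h\|_\Hcal\le c\lambda^{s/2}$. Thus
\begin{equation}\label{perp}
\|JP^\perp\bar h\|_\Pa+\|\hat C^{1/2}P^\perp\bar h\|_\Hcal\le c\lambda^{s/2}.
\end{equation}

\emph{Step 3: the regularization error.}
Let $T=PCP$ and $\hat T=P\hat CP$. Solving \eqref{est} gives $\hat h=\varphi_\lambda(\hat T)P\hat b$, where
\[
\varphi_\lambda(x)=\sum_{j=1}^t\frac{\lambda^{j-1}}{(x+\lambda)^j}\le\frac t{x+\lambda},\qquad r_\lambda(x)\coloneqq1-x\varphi_\lambda(x)=\Big(\frac\lambda{x+\lambda}\Big)^t.
\]
The operator $D=\hat T_\lambda^{1/2}r_\lambda(\hat T)$ commutes with $P$ and satisfies $\|D\hat T_\lambda^y\|\le\lambda^{1/2+y}$ for $0\le y\le t-1/2$. Moreover, $T\preceq2\hat T_\lambda$ by \eqref{sand}. We claim that
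\begin{equation}\label{bias}
\|DP\bar h\|_\Hcal\le c\tau^{1/2}\lambda^{s/2}.
\end{equation}
For $s<1$ this follows from $\|D\|\le\lambda^{1/2}$ and \eqref{hbar}.

For $1\le s\le2$ we have $C\preceq2T+2P^\perp CP^\perp\preceq8\hat T_\lambda$. The L\"owner--Heinz inequality gives $\|\hat T_\lambda^{-\nu}C^\nu\|\le8^\nu$. Hence $\|DPh_0\|_\Hcal\le\|Dh_0\|_\Hcal\le8^\nu M\lambda^{1/2+\nu}$.

For $s>2$ let $\nu'=s/2-1$ and $\Lambda_\Pi=JPJ^*$. Then $h_0=J^*\Lambda^{\nu'}u$ and $\|\Lambda-\Lambda_\Pi\|=\Ccal_\Pi\le2\lambda^{s/2}$. The polar decomposition of $JP$ gives $PJ^*\Lambda_\Pi^{\nu'}u=T^\nu u''$ with $\|u''\|_\Hcal\le M$. Hence
\[
Ph_0=\hat T^\nu u''+(T^\nu-\hat T^\nu)u''+PJ^*(\Lambda^{\nu'}-\Lambda_\Pi^{\nu'})u.
\]
Since $s/2\ge\max\{1,\nu,\nu'\}$, the bounds \eqref{power} and \eqref{hs} give $\|T^\nu-\hat T^\nu\|\le c\tau^{1/2}\lambda^\nu$ and $\|\Lambda^{\nu'}-\Lambda_\Pi^{\nu'}\|\le c\lambda^{\nu'}$. Also $\|D\hat T^\nu\|\le\lambda^{s/2}$, $\|D\|\le\lambda^{1/2}$, and $\|DPJ^*\|\le\lambda\|\hat T_\lambda^{-1/2}T^{1/2}\|\le\sqrt2\lambda$. Applying $D$ to the three terms proves \eqref{bias}.

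\emph{Step 4: the error bounds.}
We have the identity
\[
\hat h-P\bar h=\varphi_\lambda(\hat T)P\big(\hat b-\hat C\bar h+\hat CP^\perp\bar h\big)-r_\lambda(\hat T)P\bar h.
\]
Since $P\hat C_\lambda P\preceq\hat T_\lambda$, it holds that $\|\hat T_\lambda^{1/2}\varphi_\lambda(\hat T)P\hat C_\lambda^{1/2}\|\le t$. With \eqref{sand}, this gives
\[
\|\hat T_\lambda^{1/2}(\hat h-P\bar h)\|_\Hcal\le\sqrt2\,t\|C_\lambda^{-1/2}(\hat b-\hat C\bar h)\|_\Hcal+t\|\hat C^{1/2}P^\perp\bar h\|_\Hcal+\|DP\bar h\|_\Hcal.
\]
The quadratic forms of $\hat T_\lambda$ and $\hat C_\lambda$ agree on $\Hcal_\Pi$, which contains $\hat h-P\bar h$. So \eqref{sand}, \eqref{noise}, \eqref{perp}, and \eqref{bias} imply
\begin{equation}\label{key}
\|J(\hat h-P\bar h)\|_\Pa^2+\lambda\|\hat h-P\bar h\|_\Hcal^2\le c\tau\lambda^s.
\end{equation}
Combining \eqref{key}, \eqref{perp}, and \eqref{hbar} gives $\Delta(\hat h)\le c\tau\lambda^s$, which is \eqref{upL} for $\lambda=\lambda_n$. If $s\ge1$ and $\Ccal_\Pi\le2\tilde\rho_n$, then \eqref{perpH} gives $\|P^\perp h_0\|_\Hcal\le c\lambda_n^\nu$, and \eqref{upH} follows from \eqref{key}.\qed

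\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For each large $n$ we construct a kernel on a finite set. The disjoint union of these sets, with the block-diagonal kernel, then serves for all $n$, because \eqref{src}--\eqref{mom} involve only the block supporting $\Pa$. Constants in this proof depend only on $(s,\gamma,\alpha,q)$. Put
\[
\lambda=\lambda_n,\quad N=\lceil\lambda^{-\gamma}\rceil,\quad W=\lambda^{\alpha-\gamma}/4,\quad w=W/N,\quad a=\lambda^{1-\alpha},\quad a_0=W^{1/\alpha-1}.
\]
Then $w\asymp\lambda^\alpha$, $aw\asymp\lambda\lesssim W^{1/\alpha}$, and $a,a_0\le1$.

On $\{0,\dots,N\}\times\{\pm1\}$ let $A=\{(i,y):i\ge1\}$. Let $\M$ put mass $w/2$ on each point of $A$ and $(1-W)/2$ on each of the other two points. Define $\phi_j(i,y)=y1_{i=j}$, and $\phi_\sigma=\sum_{j=1}^N\sigma_j\phi_j$ for $\sigma\in\{\pm1\}^N$. For $1\le G\le W^{-1/2}$, the function
\[
\bar g=G1_A+\frac{1-GW}{1-W}1_{A^c}
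\]
is a probability density with respect to $\M$. In each case below $\delta\le1/2$ for large $n$, because $nw\to\infty$ by \eqref{stand}.

\emph{Case 1: $\vartheta=0$, or the class is $\Pcal$ and $\vartheta=1/q$.}
Take $G=W^{-\vartheta}$, $\delta=(64nwG)^{-1/2}$, and
\[
k=a\sum_{j=1}^N\phi_j\otimes\phi_j,\qquad\Pa_\sigma=\M,\qquad\Q_\sigma=\bar g\,(1+\delta\phi_\sigma)\,\M.
\]
Then $f_0=\beta\phi_\sigma$ with $\beta=G\delta$. If $\vartheta=0$, then $\bar g=1$ and there is no projection error. Since $G\le W^{-1/q}$, condition \eqref{mom} holds with $M=3$.

In the other two cases $0<\vartheta\le1-s/\alpha$, so $s<\alpha\le1$. There we take
\[G=W^{-\vartheta/2},\qquad\delta=(64nw)^{-1/2},\qquad\Pa_\sigma=(1-\delta\phi_\sigma)\,\M.\]

\emph{Case 2: the class is $\Pcal$ and $\vartheta=1-s/\alpha>1/q$.}
Let $\psi=1_A+W^{1/2}\phi_0$ and
\[
k=\frac12\Big(a\sum_{j=1}^N\phi_j\otimes\phi_j+a_0\,\psi\otimes\psi\Big),\qquad\Q_\sigma=(1+GW^{1/2}\phi_0)\,\M.
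\]
Here $g_\star\le2$. For $f_0=\beta\phi_\sigma+x\psi$, the normal equations $\int(1+f_0)f\,d\Pa_\sigma=\int f\,d\Q_\sigma$ with $f=\phi_1,\dots,\phi_N,\psi$ reduce to
\[
\beta=\delta(1+x),\qquad x(2-W)-\beta\delta=G(1-W).
\]
Their solution is $x=(G(1-W)+\delta^2)/(2-W-\delta^2)\in[3G/8,G]$, so $\beta\asymp G\delta$.

\emph{Case 3: the class is $\Pcal_0$ and $\vartheta>0$.}
Let
\[
k(z,z')=\tfrac12\big(a1_A(z)+1_{A^c}(z)\big)1_{z=z'}+\tfrac12a_01_A(z)1_A(z'),\qquad\Q_\sigma=\bar g\,\M.
\]
The kernel is strictly positive definite, so $g_0=g_\star=\bar g/(1-\delta\phi_\sigma)$. Thus $f_0=\beta\phi_\sigma+x1_A+x'1_{A^c}$, with $\beta=G\delta/(1-\delta^2)$, $|x|\le2G$, and $|x'|\le1$. Since $\vartheta\le2/q$, we have $G\le W^{-1/q}$, and \eqref{mom} holds with $M=3$.

In all cases $k(z,z)\le1$ and
\begin{equation}\label{signal}
\beta^2W\asymp W^{-\vartheta}N/n\asymp\lambda^{-\gs}/n=\lambda^s.
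\end{equation}

\emph{Membership in the class.}
Identify $f_0$ with an element of the finite-dimensional RKHS of the block, on which $C$ is invertible. Conditions \eqref{src}--\eqref{emb} are bounds on
\begin{equation}\label{three}
\langle f_0,C^{1-s}f_0\rangle_\Hcal,\qquad\sup_{0<y\le1}y^\gamma\trace(CC_y^{-1}),\qquad\max_z\langle k_z,C^{\alpha-1}k_z\rangle_\Hcal.
\end{equation}
We first evaluate these with the operator $C^\M$ belonging to $\M$. Its eigenfunctions fall into at most three groups.
\begin{itemize}
\item The span of $\phi_1,\dots,\phi_N$, or in Case~3 all mean-zero functions supported on $A$. The eigenvalue is $\asymp\lambda$, the dimension is at most $2N$, and $\sum e_i^2\le2/w$.
\item The function $\psi$ in Case~2, or $1_A$ in Case~3. The eigenvalue is $\asymp W^{1/\alpha}$, and $e_i^2\le1/W$.
\item In Case~3, the functions supported on $A^c$. The eigenvalue is $\asymp1$, the dimension is two, and $\sum e_i^2\le3$.
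\end{itemize}
The groups contribute at most $c\lambda^{-s}\beta^2W$, $cG^2W^{1-s/\alpha}$, and $c$ to the first quantity in \eqref{three}. These are bounded, by \eqref{signal} and because $\vartheta\le1-s/\alpha$ in Cases~2 and~3. The second quantity is at most $\sum_i\mu_i^\gamma\le c(N\lambda^\gamma+1)\le c$. The third is at most $c(\lambda^\alpha/w+1)\le c$.

This settles Case~1. In Cases~2 and~3, the operator $C$ of $\Pa_\sigma$ satisfies $\frac12C^\M\preceq C\preceq\frac32C^\M$, and $1-s,1-\alpha\in[0,1]$. By the L\"owner--Heinz inequality and the monotonicity of eigenvalues, each quantity in \eqref{three} increases by a factor of at most two. Hence all pairs $(\Pa_\sigma,\Q_\sigma)$ lie in the class if $M\ge M_0$.

\emph{Proof of (i).}
We use Assouad's method. Let $\sigma,\sigma'$ differ in one coordinate. Bound the Kullback--Leibler divergence of each observation by its $\chi^2$-divergence. The divergence between the laws of the data is then at most $8nwG\delta^2$ in Case~1 and $8nw\delta^2$ otherwise. Both equal $1/8$, so the total variation distance is at most $1/4$ by Pinsker's inequality.

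Given $\hat g$, let $\hat\sigma_j\in\{\pm1\}$ be the sign of $\int\hat g\phi_j\,d\M$, and let $H$ count the indices $j\ge1$ with $\hat\sigma_j\ne\sigma_j$. For uniform $\sigma$, each sign is wrong with probability at least $(1-1/4)/2$. So $\E H\ge3N/8$ for some $\sigma$. As $H\le N$, this gives $\Pr[H\ge N/8]\ge1/4$. Now $\int g_0\phi_j\,d\M=\beta\sigma_jw$, $\int\phi_j^2\,d\M=w$, and $\Pa_\sigma\ge\M/2$. On the event $H\ge N/8$, Bessel's inequality yields
\[
\|\hat g-g_0\|_{\Pa_\sigma}^2\ge\tfrac12\beta^2wH\ge\beta^2W/16.
\]
By \eqref{signal}, this proves (i).

\emph{Proof of (ii).}
If $s\ge1$, we are in Case~1, where $\|C\|=aw\asymp\lambda$. Apply (i) to $\hat g=1+J\hat h$ and use $\|\hat h-h_0\|_\Hcal^2\ge\Delta(\hat h)/\|C\|$.

\emph{Proof of (iii).}
We are in Case~3 with $a=a_0=1$. Identify the $2N+2$ points with orthonormal vectors in $\ell^2$. The Gaussian kernel matrix has the quadratic form $(1-e^{-1})\sum_zv_z^2+e^{-1}(\sum_zv_z)^2$. Since $A^c$ has two points, this form is within absolute constant factors of $\frac12\sum_zv_z^2+\frac12(\sum_{z\in A}v_z)^2$, the form of the kernel in Case~3. The two operators $\Lambda$ on $L^2_{\Pa_\sigma}$ are therefore comparable. So are $\Ncal$ and, since $s<1$, $\langle f_0,\Lambda^{-s}f_0\rangle$. Condition \eqref{emb} is automatic for $\alpha=1$. After enlarging $M_0$, the same pairs lie in $\Pcal_0$ for the Gaussian kernel, and the proof of (i) applies unchanged.\qed

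\subsection{Proof of Theorem~\ref{thm:size}}\label{app:size}

(i): The selected points $z_1,\dots,z_{m_0}$ are i.i.d.\ with law $\Pa$. Let $\tilde C=m_0^{-1}\sum_ik_{z_i}\otimes k_{z_i}$. Lemma~\ref{lem:cov} gives $C_\rho\preceq2\tilde C_\rho$ with probability at least $1-\eta$. Since $\tilde C$ vanishes on $\Hcal_{\Pi_0}^\perp$, it follows that $\Ccal_{\Pi_0}\le\rho$.

(ii): Let $v_i=m_0^{-1/2}\tilde C_\rho^{-1/2}k_{z_i}$, so that $\sum_iv_i\otimes v_i\preceq I$. These vectors have the computable Gram matrix $\bm K(\bm K+m_0\rho)^{-1}$, where $\bm K$ is the kernel matrix of the $z_i$. By the event in (i), \eqref{chern}, and \eqref{lev}, with probability at least $1-2\eta$,
\[
\sum_i\|v_i\|_\Hcal^2\le\frac2{m_0}\sum_i\ell_\rho(z_i)\le4M\rho^{-\gamma}+\frac{2M\rho^{-\alpha}\log(1/\eta)}{m_0}\le5M\rho^{-\gamma}.
\]
Apply (F4) with $r=\max\{1,\sum_i\|v_i\|_\Hcal^2\}$, and let $\Pi$ consist of the points with nonzero weight. Then $|\Pi|\le c_1M\rho^{-\gamma}$. Moreover $\tilde C\preceq C'+\frac13\tilde C_\rho$, where $C'=m_0^{-1}\sum_ia_ik_{z_i}\otimes k_{z_i}$ vanishes on $\Hcal_\Pi^\perp$. Hence $P^\perp\tilde C_\rho P^\perp\preceq\frac32\rho P^\perp$ and $P^\perp C_\rho P^\perp\preceq3\rho P^\perp$, that is, $\Ccal_\Pi\le2\rho$.

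(iii): As in Appendix~\ref{app:lower}, it suffices to construct one block for each $m$; kernel sections from other blocks vanish on it. Let $N=2m$, let $\Pa$ be uniform on $\{1,\dots,N\}\times\{\pm1\}$, and define $\phi_j$ as before. Put $\phi=\sum_j\phi_j$, $a=N^{1-1/\gamma}$, and $\mu=a/(2N)=N^{-1/\gamma}/2$.

For $s\le2$ take $k=\frac a2\sum_j\phi_j\otimes\phi_j$ and $g_\star=1+\mu^{s/2}\phi$. All $N$ positive eigenvalues equal $\mu$, and $N\mu^\alpha\le N\mu^\gamma\le1$. So the pair lies in $\Pcal_0$. Every $h\in\Hcal_\Pi$ vanishes on at least half of the block, whence $\Delta(h)\ge\mu^s/2$.

For $s>2$ add $\frac12\phi\otimes\phi$ to the kernel and take $g_\star=1+\phi$. Only the eigenvalue of $\phi$ changes, to $\frac12+\mu$, so the pair again lies in $\Pcal_0$. On the block, every $h\in\Hcal_\Pi$ has the form $\sum_{j\in S}x_j(\phi+a\phi_j)$ with $|S|=m$. With $x=\sum_{j\in S}x_j$, convexity gives
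\[
\Delta(h)=\frac1N\sum_{j\in S}(x-1+ax_j)^2+\frac{(x-1)^2}2\ge\frac{(x-1+4\mu x)^2+(x-1)^2}2.
\]
This is at least $1/8$ if $x\le1/2$, and at least $(4\mu x)^2/4\ge\mu^2$ otherwise.\qed

\subsection{Proof of Theorem~\ref{thm:adapt}}\label{app:adapt}

Condition on the training data and $\Pi$. Apply (F3) to $X_i$ and \eqref{chern} to $X_i^2$, both with $x=\log n$, for every ordered pair of candidates. Outside an event of probability $O(\log^2(n)/n)$, which is at most $\eta$ for large $n$, all pairs satisfy
\begin{equation}\label{valid}
|\bar X-\E X_1|\le\omega\le2\big(\E X_1^2\log(n)/n\big)^{1/2}+8U\log(n)/n.
\end{equation}
In particular, every replacement lowers the excess error of the incumbent.

Since $s+\gs>1$, the grid contains some $\lambda\in[\lambda_n,2\lambda_n)$, and $\lambda<1$ for large $n$. We use the notation and the event of Appendix~\ref{app:upper} for this $\lambda$. Then $h'=\hat h_{\lambda,\Pi}$ satisfies $\Delta(h')\le c\tau\lambda^s$. Let $h=\hat h_{\lambda',\Pi}$, with $\lambda'>\lambda$, be the incumbent when $h'$ is examined. If $h'$ beats $h$, we are done. Otherwise \eqref{valid} gives
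\begin{equation}\label{notbeat}
\Delta(h)\le c\tau\lambda^s+2\omega.
\end{equation}
Put $d=h'-h$ and $\Gamma^2=\Delta(h)+\tau\lambda^s$, so that $\|Jd\|_\Pa\le c\Gamma$. We show that $\omega\le\Gamma^2/4$ for large $n$.

Let $F$ be the spectral projection of $\hat T$ for $[0,\lambda]$. As $0\le\varphi_{\lambda'}\le\varphi_\lambda$, we have $\|Fd\|_\Hcal\le\|Fh'\|_\Hcal$. As $r_\lambda\ge2^{-t}$ on $[0,\lambda]$, the bounds \eqref{key} and \eqref{bias} give
\[
\lambda^{1/2}\|Fd\|_\Hcal\le\lambda^{1/2}\|h'-P\bar h\|_\Hcal+2^t\|DP\bar h\|_\Hcal\le c\Gamma.
\]
Since $d\in\Hcal_\Pi$, it follows with \eqref{sand} that
\[
\lambda\|d\|_\Hcal^2\le\lambda\|Fd\|_\Hcal^2+\langle\hat Td,d\rangle_\Hcal\le c\Gamma^2+\tfrac32\|Jd\|_\Pa^2+\tfrac\lambda2\|d\|_\Hcal^2.
\]
Hence $\|C_\lambda^{1/2}d\|_\Hcal\le c\Gamma$, and $d^2\le c\Gamma^2\lambda^{-\alpha}$ a.s.\ by \eqref{lev}.

Now $X_1=2d(z'_{\Q,1})-\big(d\,(2p+h+h')\big)(z'_{\Pa,1})$, and $\|2p+h+h'-2g_0\|_\Pa\le c\Gamma$. Lemma~\ref{lem:weight} with $v=d^2$ and $\epsilon=\lambda^\alpha$ therefore gives
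\[
\E X_1^2\le c\int(g_\star+g_0^2)\,d^2\,d\Pa+c\Gamma^4\lambda^{-\alpha}\le c\Gamma^2\lambda^{-\alpha\vartheta}+c\Gamma^4\lambda^{-\alpha}.
\]
Furthermore $\|d\|_\Hcal\le c\Gamma\lambda^{-1/2}$, and $\|h'\|_\Hcal\le c(1+\Gamma\lambda^{-1/2})$ by \eqref{key} and \eqref{hbar}. Using $\Gamma^2\ge\lambda^s$, $1/n\le\lambda^{s+\gs}$, and $\gs-\alpha\vartheta=\gamma(1-\vartheta)$, we obtain
\[
\frac{\E X_1^2}n\le c\Gamma^4\big(\lambda^{\gamma(1-\vartheta)}+\lambda^{s+\gs-\alpha}\big),\qquad
\frac Un\le c\Gamma^2\big(\lambda^{(s-1)/2+\gs}+\lambda^{s+\gs-1}\big).
\]
All four exponents are positive, and $\lambda<2\lambda_n$ decays polynomially. So \eqref{valid} gives $\omega\le\Gamma^2/4$ for large $n$. Then \eqref{notbeat} yields $\Delta(h)\le c\tau\lambda^s\le c\tau\lambda_n^s$. Later replacements only lower the error, which completes the proof.\qed

\end{document}
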